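\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Rates for Frank--Wolfe Updates in Passive Feedback Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much energy a Frank--Wolfe update injects into a passive feedback loop, a question raised by Liu, Yang and Lei in secondary frequency control. The cost is smooth and $\mu$-strongly convex on a compact convex set. The rest of the loop is time invariant and incrementally passive, with incremental gain $K$. With sampling period $h$ and no persistent disturbance, we prove that the long-run average of the Frank--Wolfe gap is $O(h^\beta)$, where
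\[
\beta=\tfrac{2}{\pi}\arctan(\mu/K).
\]
For $\mu=0$ it is $O(1/\log(1/h))$. The constants depend on the set only through its diameter. For static monotone Lipschitz operators, the classical averaging iteration has squared error $O(k^{-\beta})$ after $k$ steps if $\mu>0$, and gap $O(1/\log k)$ in all cases. Examples whose dimension grows with the horizon show that all four rates are sharp. The bounds in $k$ cannot be improved by any step-size or tie-breaking rule, or by fully corrective steps. As consequences, fictitious play reaches gap $\epsilon$ in every $n\times n$ zero-sum game with payoffs in $[-1,1]$ within $\exp(O(\sqrt n/\epsilon))$ rounds, and a projection-free primal-dual frequency controller has a mean-square error bound that is uniform over all constant communication delays.
\end{abstract}

\section{Introduction}

Secondary frequency control steers a power network to the solution of a constrained dispatch problem. Passivity is a convenient design tool for this task. The swing dynamics are passive, projected primal-dual dynamics are passive, and wave variables keep the interconnection passive under constant delays \cite{AS,LWL}. Liu, Yang and Lei \cite{LYL} develop such a design for a control center with limited computation per update.

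The optimizer in that design owes its passivity to the Euclidean projection, which is expensive on complicated sets. The usual substitute is the Frank--Wolfe update \cite{FW,Jaggi}, which minimizes one linear function per step. Remark~4.3 of \cite{LYL} proposes this substitution and leaves open whether the resulting energy perturbation can be absorbed by the passivity argument. The difficulty is that the minimizer of a linear function may jump across the whole feasible set at every sample, however fast the sampling.

Three lines of work bear on this question. First, the unsampled update is the best-response dynamic, whose gap function is a storage function for the differentiated port variables \cite{HS,FS}. That argument breaks down under sampling. Second, when the plant is a static monotone map, the sampled loop is Hammond's generalized fictitious play \cite{Hammond}. Her conjecture that it converges under strong monotonicity was recently proved by Hough \cite{Hough} by an asymptotic argument. The rates of \cite{GJL} require a strongly convex set, or a coupling that is small relative to a geometric constant of the problem. For $m\times n$ matrix games, the classical rate is $O(k^{-1/(m+n-2)})$ \cite{Robinson,Shapiro}, and an exponent that degrades with the dimension is unavoidable \cite{DP}. Third, other projection-free methods use the oracle to approximate projections in an inner loop \cite{LZ,CLZY}, and sharp regret bounds are now known for arbitrary input sequences \cite{WGKT,Sinha,Aggarwal}. These results do not describe the Frank--Wolfe update itself in a passive loop.

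This paper answers the question with a sharp exponent. Let $\mu$ be the strong convexity modulus of the cost, let $K$ be the incremental gain of the passive system, and set
\begin{equation}\label{eq:beta}
\beta:=\frac{2}{\pi}\arctan\frac{\mu}{K}.
\end{equation}
The angle $\pi\beta/2$ is the phase margin that the cost adds to the passive system. The contributions are as follows.

First, with sampling period $h$, the energy perturbation per unit time is $O(h^\beta)$, and it is $O(1/\log(1/h))$ without strong convexity (Theorem~\ref{thm:loop}). The system may be nonlinear and may contain delays. Second, for static operators the averaging iteration has last-iterate squared error $O(k^{-\beta})$, and last-iterate gap $O(1/\log k)$ under monotonicity alone (Theorem~\ref{thm:static}). To our knowledge, these are the first dimension-free rates for the unmodified iteration on general compact convex sets with no restriction on the coupling. Third, none of these rates can be improved uniformly in the dimension (Theorem~\ref{thm:lower}). Finally, we give a projection-free variant of the controller of \cite{LYL} with an error bound independent of delays, inertia and damping (Theorem~\ref{thm:power}).

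The proof evaluates the gap at a low-pass filtered version of the input. This gives an inexact form of the Zames--Falb multiplier inequality \cite{ZF}, with an error proportional to the filter bandwidth. Mixing all bandwidths produces a multiplier of fractional order $\beta$, whose phase lag uses exactly the available margin.

Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:problem} formulates the problem. Sections~\ref{sec:loop} and~\ref{sec:static} prove the upper bounds, and Section~\ref{sec:lower} proves their sharpness. Section~\ref{sec:power} treats frequency control, and Section~\ref{sec:conclusion} concludes.

\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation}

The Euclidean and spectral norms are written $\norm\cdot$, and $\norm f_T$ is the norm of a signal in $L^2[0,T]$. The Fourier transform is $\hat f(\nu)=\int e^{-i\nu t}f(t)\,dt$. The letter $C$ denotes absolute constants. The positive constants $C_\beta$ and $c_\beta$ depend only on $\beta$. All three may change from line to line.

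\subsection{Preliminaries}

An \emph{input} is a Lipschitz function from $\R$ to a given convex set that is constant on $(-\infty,0]$.

\begin{definition}[Passive system of gain $K$]\label{def:passive}
A passive system of gain $K$ is a map $\N$ that commutes with delays and sends each input to a continuous signal that is constant on $(-\infty,0]$. Moreover, if two inputs $x,x'$ agree on $(-\infty,0]$, then their outputs satisfy, for all $T>0$,
\begin{equation}\label{eq:passive}
\int_0^T\ip{y-y'}{x-x'}\,dt\ge0,\qquad \norm{y-y'}_T\le K\norm{x-x'}_T .
\end{equation}
\end{definition}

The second inequality implies causality. Applied to $x'=x(\cdot-\tau)$ with $\tau\downarrow0$, it shows that $y$ is locally absolutely continuous and $\norm{\dot y}_T\le K\norm{\dot x}_T$. Every monotone $K$-Lipschitz map defines a memoryless system of this kind.

For $\rho\ge1$ and a signal $f$ with locally square-integrable derivative, let
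\[
e_\rho[f](t):=\int_0^te^{-\rho(t-t')}\dot f(t')\,dt' .
\]
Then $q:=f-e_\rho[f]$ is the low-pass filtered signal, with $\dot q=\rho(f-q)$ and $q(0)=f(0)$. Given a probability measure $m$ on $[1,\infty)$, define
\begin{gather*}
W(s):=\int\frac{\rho+1}{s+\rho}\,m(d\rho),\qquad
E(h):=h+\int\min\{\rho h,1\}\,m(d\rho),\\
\B_T(f,g):=\int(\rho+1)\int_0^T\ip{e_\rho[f]}{\dot g}\,dt\;m(d\rho).
\end{gather*}
The form $\B_T$ is bilinear, and Young's convolution inequality gives
\begin{equation}\label{eq:young}
|\B_T(f,g)|\le2\norm{\dot f}_T\norm{\dot g}_T .
\end{equation}
Only two choices of $m$ are needed.

\begin{lemma}[Two multipliers]\label{lem:mult}
Let $0<\beta<1$, $0<h\le1$ and $\ell:=\log(1+\frac1{2h})$.
\begin{enumerate}
\item[(i)] $m_\beta(d\rho):=\dfrac{2^\beta\sin\pi\beta}{\pi}\,\dfrac{d\rho}{(\rho-1)^\beta(\rho+1)}$ is a probability measure on $(1,\infty)$. It satisfies $W(s)=2^\beta(1+s)^{-\beta}$ and $E(h)\le5h^\beta$.
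\item[(ii)] $m^h(d\rho):=\dfrac{d\rho}{\ell(\rho+1)}$ is a probability measure on $[1,1+1/h]$. It satisfies $|\Im W(i\nu)|\le\dfrac{\pi}{2\ell}$ and $E(h)\le\dfrac5{2\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The total mass of $m$ is $W(1)$. Since $\min\{\rho h,1\}\le2\rho h/(1+\rho h)$, we also have $E(h)\le h+2W(1/h)$. Part (i) now follows from Euler's integral
\[
z^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{t^{-\beta}\,dt}{z+t},\qquad \Re z>0 .
\]
In part (ii), $W(s)=\ell^{-1}\int_1^{1+1/h}(s+\rho)^{-1}d\rho$. Hence $W(1)=1$, $W(1/h)\le1/\ell$, and $|\Im W(i\nu)|\le\ell^{-1}\int_0^\infty|\nu|(\rho^2+\nu^2)^{-1}d\rho\le\pi/(2\ell)$. Finally, $h\ell\le1/2$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

\subsection{The sampled Frank--Wolfe update}

\begin{assumption}\label{ass:J}
The set $X\subset\R^n$ is nonempty, compact and convex, with diameter at most $R$. The cost $J$ has an $L_J$-Lipschitz gradient on $X$, and $J-\frac\mu2\norm\cdot^2$ is convex on $X$ for some $\mu\ge0$.
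\end{assumption}

The optimizer is driven by a price signal $c(t)$. Time is measured in units of the optimizer's time constant. At the instants $t_k=kh$ it solves one linear program:
\begin{equation}\label{eq:fw}
s_k\in\argmin_{v\in X}\ip{c(t_k)}{v},\qquad \dot x=s_k-x\ \text{ on }[t_k,t_{k+1}),\qquad x(0)\in X .
\end{equation}
Ties are broken arbitrarily. At the sampling instants, \eqref{eq:fw} is the Frank--Wolfe iteration with step size $1-e^{-h}$. At all times, $x\in X$ and $\norm{\dot x}\le R$. We put $x(t)=x(0)$ for $t<0$ and close the loop by
\begin{equation}\label{eq:price}
c=\nabla J(x)+\N x+w .
\end{equation}
Here $\N$ is a passive system of gain $K>0$, and $w$ is a disturbance with locally square-integrable derivative. Causality makes the loop well defined.

\subsection{The energy perturbation}

The Frank--Wolfe gap is
\[
\Gamma(t):=\max_{v\in X}\ip{c(t)}{x(t)-v}\ \ge0 .
\]
For a projected flow, the supply $\ip{c}{x-x^\star}$ is bounded by $-\frac{d}{dt}\frac12\norm{x-x^\star}^2$. For \eqref{eq:fw} it is bounded by $\Gamma$, so $\int\Gamma\,dt$ is the energy that must be absorbed.

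To be precise, suppose that $\ip{\nabla J(x^\star)+y^\star}{v-x^\star}\ge0$ for all $v\in X$. Suppose also that the plant is passive about this equilibrium, in the sense that $\int_0^T\ip{\N x+w-y^\star}{x-x^\star}dt\ge-S_0$ for all $T$. Then
\begin{equation}\label{eq:ms}
\mu\norm{x-x^\star}_T^2\le S_0+\int_0^T\Gamma\,dt .
\end{equation}
A bound on the average gap is therefore also a mean-square error bound.

\section{Passivity-Based Closed-Loop Analysis}\label{sec:loop}

\subsection{Dissipation of the Frank--Wolfe update}

The first lemma holds for any price with locally square-integrable derivative. It uses the storage functions
\[
V_\rho(t):=\max_{v\in X}\ip{q_\rho(t)}{x(t)-v}\ \ge0,\qquad q_\rho:=c-e_\rho[c].
\]

\begin{lemma}[Filtered dissipation inequality]\label{lem:diss}
Let $\dot x=s-x$, where $x(0)\in X$ and $s(t)\in X$ is piecewise constant. Put $\delta(t):=\max_{v\in X}\ip{c(t)}{s(t)-v}$. For every probability measure $m$ on $[1,\infty)$ and every $T>0$,
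\begin{equation}\label{eq:master}
\int V_\rho(T)\,m(d\rho)+\int_0^T\Gamma\,dt+\B_T(c,x)\le\Gamma(0)+\mathcal E,
\end{equation}
where
\[
\mathcal E:=\int\!\!\int_0^T\bigl(\delta+\min\{\rho\delta,R\norm{\dot q_\rho}\}\bigr)\,dt\;m(d\rho).
\]
If $s$ is generated by \eqref{eq:fw} and $\norm{\dot c}_T\le\sigma\sqrt T$, then $\mathcal E\le R\sigma TE(h)$.
\end{lemma}

\begin{proof}
Fix $\rho$ and write $q=q_\rho$ and $e=c-q$, so that $\dot q=\rho e$. The function $V_\rho$ is locally Lipschitz. Let $t$ be a point where $V_\rho$ and $x$ are differentiable, and let $v$ minimize $\ip{q(t)}{\cdot}$ over $X$. The function $V_\rho-\ip{q}{x-v}$ is nonnegative and vanishes at $t$. Hence
\[
\dot V_\rho=\ip{\dot q}{x-v}+\ip{q}{\dot x}.
\]
Substitute $x-v=(s-v)-\dot x$, $q=c-e$ and $\ip{c}{\dot x}=\delta-\Gamma$. This gives
\begin{equation}\label{eq:identity}
\dot V_\rho+\Gamma+(\rho+1)\ip{e}{\dot x}=\delta+\ip{\dot q}{s-v}.
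\end{equation}
The last term is at most $R\norm{\dot q}$. It also equals $\rho\ip{c}{s-v}-\rho\ip{q}{s-v}$, which is at most $\rho\delta$ by the definitions of $\delta$ and $v$. Integrating over $t$ and $\rho$, with $V_\rho(0)=\Gamma(0)$, proves \eqref{eq:master}.

Under \eqref{eq:fw}, we have $\delta(t)\le R\norm{c(t)-c(t_k)}$ on $[t_k,t_{k+1})$. Thus $\int_0^T\delta\le Rh\int_0^T\norm{\dot c}\le Rh\sigma T$. Moreover, $\dot q_\rho$ is the convolution of $\dot c$ with a probability density, so $\int_0^T\norm{\dot q_\rho}\le\sigma T$. These two bounds give $\mathcal E\le R\sigma TE(h)$.
\end{proof}

\subsection{Absorption by the cost and the plant}

It remains to bound $\B_T(c,x)$ from below. The passive system is not assumed to be a gradient, so only the real part of the multiplier $W$ preserves its sign. The imaginary part is paid for by strong convexity.

\begin{lemma}[Absorption]\label{lem:absorb}
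Let Assumption~\ref{ass:J} hold. Let $x$ be an input with values in $X$, and let $y=\N x$ for a passive system of gain $K>0$.
\begin{enumerate}
\item[(i)] If $\mu>0$ and $m=m_\beta$ with $\beta$ as in \eqref{eq:beta}, then $\B_T(\nabla J(x)+y,x)\ge0$. For $T\ge1$,
\begin{equation}\label{eq:slack}
\B_T(\nabla J(x)+y,x)\ge c_\beta\,\mu\,\Bigl\lVert x(T)-\int_{T-1}^Tx\,dt\Bigr\rVert^2 .
\end{equation}
\item[(ii)] If $m=m^h$, then $\B_T(\nabla J(x)+y,x)\ge-\dfrac{\pi K}{2\ell}\norm{\dot x}_T^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The cost.} Let $J_0:=J-\frac\mu2\norm\cdot^2$ and
\[
P(t):=\int_{-\infty}^t\rho e^{-\rho(t-t')}\Bigl[J_0(x(t))-J_0(x(t'))-\ip{\nabla J_0(x(t'))}{x(t)-x(t')}\Bigr]dt' .
\]
Convexity gives $P\ge0$, and $P(0)=0$. Differentiation gives $\dot P+\rho P=\ip{e_\rho[\nabla J_0(x)]}{\dot x}$. Therefore $\B_T(\nabla J_0(x),x)\ge0$, that is,
\begin{equation}\label{eq:grad}
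\B_T(\nabla J(x),x)\ge\mu\,\B_T(x,x).
\end{equation}

\emph{The plant.} Replace $x(t)$ by $x(\min\{t,T\})$ and let $y$ be the corresponding output. By causality, $\B_T(y,x)$ is unchanged. The signals $\xi:=\dot x$ and $\zeta:=\dot y$ now lie in $L^2(\R)$, and $\xi$ vanishes outside $[0,T]$. Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\B_T(y,x)=\frac1{2\pi}\int\Re\bigl[W(i\nu)\,\hat\xi^*\hat\zeta\bigr]d\nu,\qquad
\B_T(x,x)=\frac1{2\pi}\int\Re W(i\nu)\,\norm{\hat\xi}^2d\nu .
\end{equation}
Apply \eqref{eq:passive} to $x$ and $x(\cdot-\tau)$, and let the horizon tend to infinity. For every $\tau>0$ we obtain
\[
\int\frac{1-\cos\nu\tau}{\nu^2}\,\Re(\hat\xi^*\hat\zeta)\,d\nu\ge0,\qquad
\int\frac{1-\cos\nu\tau}{\nu^2}\bigl(K^2\norm{\hat\xi}^2-\norm{\hat\zeta}^2\bigr)d\nu\ge0 .
\]
The function $\Re W(i\nu)$ is a bounded, nonnegative mixture of these weights:
\[
\Re W(i\nu)=\int\rho^2(\rho+1)\int_0^\infty e^{-\rho\tau}\,\frac{1-\cos\nu\tau}{\nu^2}\,d\tau\;m(d\rho).
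\]
Consequently, by Fubini's theorem,
\begin{equation}\label{eq:mix}
\int\Re W\,\Re(\hat\xi^*\hat\zeta)\,d\nu\ge0,\qquad
\int\Re W\,\norm{\hat\zeta}^2d\nu\le K^2\int\Re W\,\norm{\hat\xi}^2d\nu .
\end{equation}
The first inequality and \eqref{eq:planch} yield
\begin{equation}\label{eq:skew}
\B_T(y,x)\ge-\frac1{2\pi}\int|\Im W|\,\norm{\hat\xi}\,\norm{\hat\zeta}\,d\nu .
\end{equation}
Part (ii) follows from \eqref{eq:grad}, \eqref{eq:skew}, Lemma~\ref{lem:mult}(ii) and $\norm\zeta_{L^2}\le K\norm\xi_{L^2}$.

For part (i), put $\chi(\nu):=\tan(\beta\arctan|\nu|)/\tan(\pi\beta/2)\in[0,1)$. Since $\tan(\pi\beta/2)=\mu/K$, we have $|\Im W|=(\mu/K)\chi\Re W$. Hence
\[
|\Im W|\,\norm{\hat\xi}\,\norm{\hat\zeta}\le\frac\mu2\Re W\bigl(\chi^2\norm{\hat\xi}^2+K^{-2}\norm{\hat\zeta}^2\bigr).
\]
Combining this with \eqref{eq:grad}--\eqref{eq:skew} gives
\begin{equation}\label{eq:Z}
\B_T(\nabla J(x)+y,x)\ge\frac{\mu}{4\pi}\int(1-\chi^2)\Re W\,\norm{\hat\xi}^2d\nu\ \ge0 .
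\end{equation}
Next, $\Re W\ge\cos(\pi\beta/2)(1+|\nu|)^{-\beta}$. Also $1-\chi\ge c_\beta(1+|\nu|)^{-1}$, because $\tan'\ge1$ and $\pi/2-\arctan|\nu|\ge(1+|\nu|)^{-1}$. The weight in \eqref{eq:Z} is thus at least $c_\beta(1+|\nu|)^{-1-\beta}$.

Let $g(t):=\max\{1-|t-T|,0\}$. Integration by parts gives $\int g\,\xi\,dt=x(T)-\int_{T-1}^Tx\,dt$. Since $|\hat g(\nu)|\le\min\{1,4\nu^{-2}\}$, the integral $\int|\hat g|^2(1+|\nu|)^{1+\beta}d\nu$ is bounded by an absolute constant. Plancherel's theorem and the Cauchy--Schwarz inequality now prove \eqref{eq:slack}.
\end{proof}

The two lemmas combine into the main closed-loop estimate.

\begin{theorem}[Energy perturbation]\label{thm:loop}
Consider the loop \eqref{eq:fw}--\eqref{eq:price} under Assumption~\ref{ass:J}, with $\N$ a passive system of gain $K>0$ and $0<h\le1$. For $T>0$, let $\varpi:=\norm{\dot w}_T/\sqrt T$ and $\sigma:=(L_J+K)R+\varpi$. Then
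\[
\frac1T\int_0^T\Gamma\,dt\le\frac{\Gamma(0)}T+2R\varpi+\frac{5R\sigma}{\log(1+\frac1{2h})} .
\]
If $\mu>0$, then also
\[
\frac1T\int_0^T\Gamma\,dt\le\frac{\Gamma(0)}T+2R\varpi+5R\sigma\,h^\beta,\qquad\beta=\frac2\pi\arctan\frac\mu K .
\]
\end{theorem}

\begin{proof}
We have $\norm{\dot c}_T\le\sigma\sqrt T$, and $|\B_T(w,x)|\le2R\varpi T$ by \eqref{eq:young}. For the first bound, apply Lemmas~\ref{lem:diss} and~\ref{lem:absorb}(ii) with $m=m^h$. Then use Lemma~\ref{lem:mult}(ii), $KR\le\sigma$ and $5/2+\pi/2\le5$. For the second bound, apply Lemmas~\ref{lem:diss}, \ref{lem:absorb}(i) and~\ref{lem:mult}(i) with $m=m_\beta$.
\end{proof}

If $\dot w\in L^2[0,\infty)$, then $\varpi\to0$ as $T\to\infty$. For $\mu>0$ the long-run average gap is then at most $5(L_J+K)R^2h^\beta$. The exponent does not involve $L_J$, so poor conditioning of the cost affects only the constant.

\section{Vanishing Step Sizes and Fictitious Play}\label{sec:static}

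We next take a static plant and let the sampling period shrink. Let $F:=\nabla J+N$, where $N:X\to\R^n$ is monotone and $K$-Lipschitz. Starting from any $x_0\in X$, generalized fictitious play is
\begin{equation}\label{eq:gfp}
s_j\in\argmin_{v\in X}\ip{F(x_j)}{v},\qquad x_k=\frac1k\sum_{j=0}^{k-1}s_j\quad(k\ge1).
\end{equation}
Write $\Gamma(x):=\max_{v\in X}\ip{F(x)}{x-v}$. If $\mu>0$, the variational inequality $\Gamma(x)=0$ has a unique solution $x^\star$, and $\mu\norm{x-x^\star}^2\le\Gamma(x)$ on $X$.

\begin{theorem}[Dimension-free rates]\label{thm:static}
Let Assumption~\ref{ass:J} hold, let $N$ be monotone and $K$-Lipschitz with $K>0$, and put $Q:=(L_J+K)R^2$. Under any tie-breaking, the iterates \eqref{eq:gfp} have the following properties.
\begin{enumerate}
\item[(i)] If $\mu>0$, then for all $k\ge1$,
\[
\mu\norm{x_k-x^\star}^2+\min_{k<j\le2k}\Gamma(x_j)\le C_\beta\,Q\,k^{-\beta}.
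\]
\item[(ii)] For every $\mu\ge0$ and all $k\ge2$, \ $\Gamma(x_k)\le CQ/\log k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t_k:=\log k$ for $k\ge1$. Solve $\dot x=s_k-x$ on $[t_k,t_{k+1})$ with $x(0)=x_1$, so that $x(t_k)=x_k$. Let $c:=F(x)$. On $[t_k,t_{k+1})$ we have $\norm{x(t)-x_k}\le R/(k+1)\le Re^{-t}$. Thus
\begin{equation}\label{eq:pointwise}
\delta(t)\le Qe^{-t},\qquad R\norm{\dot c}\le Q,\qquad R\norm{\dot q_\rho}\le Q .
\end{equation}
Since $x_1$ minimizes $\ip{F(x_0)}{\cdot}$, we have $\Gamma(0)\le Q$. Differentiating the maximum as in Lemma~\ref{lem:diss} gives, almost everywhere,
\begin{equation}\label{eq:apriori}
\dot\Gamma\le Q+\delta-\Gamma\le2Q-\Gamma,\qquad\text{and hence}\quad\Gamma\le2Q .
\end{equation}
The plant is memoryless, so Lemmas~\ref{lem:diss} and~\ref{lem:absorb} may be applied with any $a\ge0$ as the time origin. We write $\B_{a,T}$ for the resulting form on $[a,T]$.

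(i) Take $m=m_\beta$. By \eqref{eq:pointwise}, the integrand of $\mathcal E$ has $m$-average at most $QE(e^{-t})\le5Qe^{-\beta t}$. Hence
\begin{equation}\label{eq:window}
\int_a^T\Gamma\,dt+\B_{a,T}(c,x)\le\Gamma(a)+5Q\int_a^Te^{-\beta t}dt,\qquad\B_{a,T}(c,x)\ge0 .
\end{equation}
Let $T\to\infty$. The function $I(a):=\int_a^\infty\Gamma\,dt$ is finite and satisfies $I\le-I'+5Qe^{-\beta a}/\beta$, with $I(0)\le Q+5Q/\beta$. Multiplying by $e^a$, integrating and using $\beta<1$, we obtain
\begin{equation}\label{eq:tail}
I(a)\le C_\beta Qe^{-\beta a}.
\end{equation}
Some $t\in[t_k,t_{2k})$ has $\Gamma(t)\le I(t_k)/\log2$. By \eqref{eq:apriori}, the gap at the next sampling instant exceeds $\Gamma(t)$ by at most $2Q/k$. This bounds the minimum in (i).

For the distance, let $T=\log k$. If $T<2$, use \eqref{eq:apriori}. Otherwise choose $a\in[T-2,T-1]$ with $\Gamma(a)\le I(T-2)$, and put $\bar x:=\int_{T-1}^Tx\,dt$. Inequalities \eqref{eq:slack}, \eqref{eq:window} and \eqref{eq:tail} give $\mu\norm{x_k-\bar x}^2\le C_\beta Qk^{-\beta}$. By Jensen's inequality, $\mu\norm{\bar x-x^\star}^2\le I(T-1)\le C_\beta Qk^{-\beta}$. The triangle inequality completes (i).

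(ii) By \eqref{eq:apriori} we may assume $T:=\log k\ge2$. Take $h=e^{-T/2}$ and $m=m^h$. Then $1+\frac1{2h}\ge h^{-1/2}$, so $\ell\ge T/4$. For $t\ge T/2$ we have $\delta\le Qh$. With $A:=5Q/\ell$, Lemmas~\ref{lem:mult}--\ref{lem:absorb} give
\begin{equation}\label{eq:window2}
\int V_\rho(T)\,m(d\rho)+\int_a^T\Gamma\,dt\le\Gamma(a)+A(T-a),\qquad T/2\le a<T,
\end{equation}
where the filters start at time $a$. Thus $f(a):=\int_a^T\Gamma\,dt$ satisfies $f\le-f'+A(T-a)$, and $f(T/2)\le QT$. Integration yields
\[
f(T-1)\le e^{1-T/2}QT+2A .
\]
Choose $a\in[T-1,T)$ with $\Gamma(a)\le f(T-1)$. By \eqref{eq:window2}, $\int V_\rho(T)\,m(d\rho)\le f(T-1)+A$. Finally,
\[
\Gamma(T)\le V_\rho(T)+R\norm{c(T)-q_\rho(T)}\le V_\rho(T)+Q/\rho,
\]
and $\int\rho^{-1}m(d\rho)\le1/\ell$. Altogether, $\Gamma(T)\le e^{1-T/2}QT+16Q/\ell\le CQ/T$.
\end{proof}

\begin{remark}\label{rem:class}
Let $F$ be any $\mu$-strongly monotone and $\Lambda$-Lipschitz operator with $\Lambda>\mu>0$. Then $N:=F-\mu\,\mathrm{Id}$ is monotone and $\sqrt{\Lambda^2-\mu^2}$-Lipschitz. Theorem~\ref{thm:static}(i) therefore applies with $\beta=\frac2\pi\arcsin(\mu/\Lambda)$. The examples of Theorem~\ref{thm:lower} belong to this class.
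\end{remark}

The classical $O(k^{-1/(m+n-2)})$ bound for matrix games becomes informative only after a number of rounds exponential in the number of strategies. Part (ii) replaces that number of strategies by its square root.

\begin{corollary}[Matrix games]\label{cor:fp}
In an $n\times n'$ zero-sum game with payoffs in $[-1,1]$, simultaneous fictitious play has duality gap at most $C\sqrt{\min\{n,n'\}}/\log k$ after $k\ge2$ rounds, under any tie-breaking.
\end{corollary}

\begin{proof}
Assume $n\le n'$. Write the payoffs as $\ip{a_i}{b_j}$, where $a_i$ is $n^{1/4}$ times the $i$th unit vector and $b_j$ is $n^{-1/4}$ times the $j$th column. All these vectors have norm at most $n^{1/4}$. Take $X=\conv\{a_i\}\times\conv\{b_j\}$, $J=0$ and $N(a,b)=(b,-a)$. Fictitious play maps to \eqref{eq:gfp}, and $\Gamma$ is the duality gap. Apply Theorem~\ref{thm:static}(ii) with $K=1$ and $R^2=8\sqrt n$.
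\end{proof}

\section{Sharpness}\label{sec:lower}

A \emph{Frank--Wolfe method} is any procedure with the following two properties. It calls the linear oracle only at prices $F(x)$, where $x$ lies in the convex hull of $x_0$ and the earlier answers. Its output lies in the same hull. This covers all step-size rules, away steps and fully corrective steps.

The examples below use the triangular matrix of fractional summation. The logarithmic case is related to the classical growth of the triangular truncation \cite{KP}.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $\mu,K,R>0$, let $\beta$ be given by \eqref{eq:beta}, and let $n\ge3$. There are a simplex $X\subset\R^n$ of diameter at most $R$, a vertex $x_0$, and a skew-symmetric matrix $N$ with $\norm N\le K$, such that $F(x)=\mu x+Nx$ has solution $x^\star=0$ and the following statements hold under any tie-breaking.
\begin{enumerate}
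\item[(i)] After $k$ calls, $1\le k\le n-1$, the output $x$ of every Frank--Wolfe method satisfies
\[
\Gamma(x)/\mu\ge\norm{x-x^\star}^2\ge\tfrac14(1-\beta)R^2k^{-\beta}.
\]
\item[(ii)] Given $0<h\le1$, the matrix $N$ can be chosen so that the solution of \eqref{eq:fw} with $c=F(x)$ and $x(0)=x_0$ satisfies
\[
\Gamma(t)/\mu\ge\norm{x(t)-x^\star}^2\ge\tfrac1{25}(1-\beta)R^2h^\beta,\qquad0\le t\le(n-1)h .
\]
\end{enumerate}
Moreover, for each $k\ge1$ there is an instance of diameter at most $R$ in dimension $k+2$, with $F$ skew-symmetric and $\norm F\le K$, on which every Frank--Wolfe method has $\Gamma(x)\ge KR^2/(20\log(k+2))$ after $k$ calls.
\end{theorem}

\begin{proof}
\emph{Construction.} Expand $(1-z)^{\beta-1}=\sum_{j\ge0}b_jz^j$. The coefficients $b_j=\prod_{i=1}^j(1-\beta/i)$ are positive and strictly decreasing, with $b_0=1$. Since $1-\beta/i\ge(1-1/i)^\beta$,
\begin{equation}\label{eq:bk}
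b_j\ge(1-\beta)j^{-\beta},\qquad j\ge1 .
\end{equation}
On $\R^n$, with standard basis $\mathbf e_1,\dots,\mathbf e_n$, define the bilinear form
\[
a(x,x'):=\sum_{j\ge l}b_{j-l}\,x_jx_l' .
\]
Let $a_+$ and $a_-$ be its symmetric and antisymmetric parts. For complex $x$,
\[
a(x,\bar x)=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\vartheta})^{\beta-1}\Bigl|\sum_jx_je^{-ij\vartheta}\Bigr|^2d\vartheta .
\]
The first factor is integrable, and its argument has modulus strictly less than $(1-\beta)\pi/2$ for $0<\vartheta<2\pi$. Hence $a_+$ is positive definite, and
\begin{equation}\label{eq:sector}
|a_-(x,\bar x)|<\cot(\pi\beta/2)\,a_+(x,\bar x)\qquad\text{for }x\ne0 .
\end{equation}

Equip $\R^n$ with the inner product $\ip x{x'}:=\frac{R^2}2a_+(x,x')$, which makes it isometric to Euclidean space. Define the skew operator $S$ by $\ip{Sx}{x'}:=\frac{R^2}2a_-(x,x')$. Applying \eqref{eq:sector} to the eigenvectors of $S$ gives $\norm S<\cot(\pi\beta/2)=K/\mu$. Set
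\[
X:=\conv\{0,\mathbf e_1,\dots,\mathbf e_n\},\qquad x_0:=\mathbf e_1,\qquad N:=\mu(1+\epsilon)S,
\]
where $\epsilon>0$ is small enough that $\norm N\le K$. Since $\norm{\mathbf e_j}^2=R^2/2$ and $\ip{\mathbf e_j}{\mathbf e_l}\ge0$, the diameter is at most $R$. Also $x^\star=0$, because $F(0)=0$. By construction,
\begin{equation}\label{eq:values}
\ip{F(x)}{\mathbf e_l}=\tfrac12\mu R^2\bigl[a(x,\mathbf e_l)+\epsilon\,a_-(x,\mathbf e_l)\bigr].
\end{equation}

(i) Let $X_p:=\conv\{\mathbf e_1,\dots,\mathbf e_p\}$, and let $x\in X_p$ with $p<n$. For $l>p$,
\begin{equation}\label{eq:fresh}
a(x,\mathbf e_l)=0,\qquad a_-(x,\mathbf e_l)=-\tfrac12\sum_{j\le p}x_jb_{l-j}.
\end{equation}
The last expression is negative and strictly increasing in $l$. The vertex $\mathbf e_{p+1}$ is therefore strictly better than $0$ and than every later vertex, so every oracle answer lies in $X_{p+1}$. After $k$ calls the output lies in $X_{k+1}$, where
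\[
\norm x^2=\frac{R^2}2a(x,x)\ge\frac{R^2}2\,b_k\sum_{j\ge l}x_jx_l\ge\frac{R^2}4\,b_k .
\]
Now use \eqref{eq:bk}.

(ii) Consider the trajectory with $s_k=\mathbf e_{k+2}$ for $0\le k\le n-2$, which does not depend on $\epsilon$. The point $x(t_k)$ has positive coordinates $1,\dots,k+1$, so $a(x(t_k),\mathbf e_l)>0$ for $l\le k+1$. There are finitely many such numbers. For small $\epsilon$, the values \eqref{eq:values} at these vertices are all positive. By \eqref{eq:fresh}, $\mathbf e_{k+2}$ is then the unique minimizer, so this trajectory is the solution of \eqref{eq:fw}.

Let $p:=\lceil1/h\rceil\le2/h$. For $t\ge1$, the vertices used during $[t-1,t]$ carry weight at least $1-e^{-1}$ in $x(t)$, and they occupy at most $p+1$ consecutive indices. For $t<1$, all the weight lies on $p+1$ consecutive indices. The estimate in (i) gives
\[
\norm{x(t)}^2\ge\frac{R^2}4(1-e^{-1})^2\,b_p\ge\frac1{25}(1-\beta)R^2h^\beta .
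\]

For the last statement, take $n=k+2$, $\beta=1/(2\log(k+2))\le1/2$ and $F=K\tan(\pi\beta/2)S$. By \eqref{eq:fresh}, the output again lies in $X_{k+1}$, and
\[
\Gamma(x)\ge-\ip{F(x)}{\mathbf e_{k+2}}\ge\frac{KR^2}4\tan\frac{\pi\beta}2\;b_{k+1}.
\]
Here $\tan(\pi\beta/2)\ge\pi\beta/2$ and $b_{k+1}\ge e^{-1/2}/2$, which proves the claim.
\end{proof}

For $h\le e^{-2}$, choose $\beta=1/\log(1/h)$ and $\mu=K\tan(\pi\beta/2)\le K$ in (ii). The gap is then at least a constant times $KR^2/\log(1/h)$. Hence the logarithmic bound of Theorem~\ref{thm:loop} is sharp as well.

\begin{remark}
The dimension of these examples grows with the horizon, so faster asymptotic rates may hold on a fixed set. The theorem also does not restrict methods that query the oracle at other prices, such as the inner-loop methods of \cite{LZ,CLZY}.
\end{remark}

\section{Projection-Free Secondary Frequency Control}\label{sec:power}

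We return to the network model of \cite{LYL},
\[
\dot\theta=\omega,\qquad M\dot\omega=-D\omega-L\theta+Gp-d .
\]
Here $M,D\succ0$, $L$ is the network Laplacian, $G$ places the generators, and the load $d$ is constant and known to the control center. The dispatch problem is to minimize $J(u)$ over $x=(u,\phi)\in X:=\Omega\times\Phi$, subject to
\[
r:=Ax-d=0,\qquad A:=[\,G\ \ {-L}\,].
\]
The actuator set $\Omega$ is any compact convex set. The compact polytope $\Phi$ encodes the line limits and tie-line schedules on the virtual angles. Let $R$ be the diameter of $X$.

The controller is \eqref{eq:fw} with the augmented Lagrangian price (cf.\ \cite{GPL})
\begin{equation}\label{eq:ctrl}
c=\col(\nabla J(u)+y,\,0)+A^\top(\lambda+\kappa r),\qquad\dot\lambda=r .
\end{equation}
The link is a wave channel with impedance $\eta>0$ and constant delays $d_u,d_\omega\ge0$, with a matched termination \cite{NS} at the control center. The center sends $u$ and the plant returns $b$:
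\begin{equation}\label{eq:link}
p=u(t-d_u)-\eta G^\top\omega,\qquad b=p-\eta G^\top\omega,\qquad y=\frac{u-b(t-d_\omega)}{2\eta}.
\end{equation}
For $t\le0$, the signals $u$ and $b$ equal their values at $t=0$. Neither side needs to know the delays. Apart from the Frank--Wolfe step, the design differs from \cite{LYL} in two respects: the termination is matched, and the oracle enforces the line and tie-line constraints.

\begin{theorem}[Delay-uniform error bound]\label{thm:power}
Let $J$ satisfy Assumption~\ref{ass:J} on $\Omega$ with $\mu>0$. Let $\kappa\ge1$ and $0<h\le1$, and suppose the dispatch problem has a KKT point $(x^\star,\lambda^\star)$. Put $\beta:=\frac2\pi\arctan(\mu\eta)$. For all $M,D\succ0$, all constant delays, and all initial states with $x(0)\in X$,
\[
\limsup_{T\to\infty}\frac1T\int_0^T\bigl(\mu\norm{u-u^\star}^2+\kappa\norm r^2+\omega^\top D\omega\bigr)dt
\le5R^2\bigl(L_J+\eta^{-1}+(1+\kappa)\norm A^2\bigr)h^\beta .
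\]
\end{theorem}

\begin{proof}
\emph{Plant and channel.} Tildes denote deviations from the equilibrium $\theta=\phi^\star$, $\omega=0$, $p=b=u^\star$, $y=0$. Let
\[
S:=\tfrac12\omega^\top M\omega+\tfrac12\tilde\theta^\top L\tilde\theta
+\frac1{4\eta}\int_{t-d_u}^t\norm{\tilde u}^2+\frac1{4\eta}\int_{t-d_\omega}^t\norm{\tilde b}^2 .
\]
By \eqref{eq:link}, $4\eta\ip{\tilde p}{G^\top\omega}=\norm{\tilde u(t-d_u)}^2-\norm{\tilde b}^2$ and $\tilde b(t-d_\omega)=\tilde u-2\eta y$. Hence
\begin{equation}\label{eq:S}
\dot S=-\omega^\top D\omega-\eta\norm y^2+\ip{\tilde u}{y}.
\end{equation}
By linearity, $y=\N u+w$. Here $\N u$ is the response from rest to $u-u(0)$, and $w$ is the response from the given initial state to the constant input $u(0)$. Identity \eqref{eq:S} also holds for differences of solutions, so $\N$ is a passive system of gain $1/\eta$.

The signal $w$ is a delayed copy of $G^\top\omega_0$, where $\omega_0$ solves the swing equations with constant forcing and damping $D+\eta GG^\top$. Their differentiated energy satisfies
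\[
\frac{d}{dt}\bigl(\tfrac12\dot\omega_0^\top M\dot\omega_0+\tfrac12\omega_0^\top L\omega_0\bigr)\le-\dot\omega_0^\top D\dot\omega_0 .
\]
Thus $\dot w\in L^2[0,\infty)$. With $m=m_\beta$, Lemma~\ref{lem:absorb}(i) and \eqref{eq:young} give $\B_T(\nabla J(u)+y,u)\ge-o(T)$.

\emph{The multiplier.} Note that $\norm r,\norm{\dot r}\le\norm AR$. For $\rho\ge1$, let $\dot z+\rho z=r$ with $z(0)=r(0)/\rho$. Then $e_\rho[r]=\dot z$ and $e_\rho[\lambda]=z-e^{-\rho t}r(0)/\rho$. Using $\dot r=\ddot z+\rho\dot z$, we find
\[
\ip{e_\rho[\lambda+\kappa r]}{\dot r}
=\frac d{dt}\Bigl[\frac\rho2\norm z^2+\ip z{\dot z}+\frac\kappa2\norm{\dot z}^2\Bigr]
+(\kappa\rho-1)\norm{\dot z}^2-\frac{e^{-\rho t}}\rho\ip{r(0)}{\dot r}.
\]
Since $\kappa\rho\ge1$, the bracket is nonnegative. Its initial value is $\norm{r(0)}^2/(2\rho)$. Integration gives $\B_T(\lambda+\kappa r,r)\ge-3\norm A^2R^2$.

\emph{The closed loop.} By \eqref{eq:ctrl}, the sum of these two forms is $\B_T(c,x)$, so $\B_T(c,x)\ge-o(T)$. Moreover,
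\[
\norm{\dot c}_T/\sqrt T\le\bigl(L_J+\eta^{-1}+(1+\kappa)\norm A^2\bigr)R+o(1).
\]
Lemmas~\ref{lem:diss} and~\ref{lem:mult}(i) show that $\limsup T^{-1}\int_0^T\Gamma\,dt$ is at most the right-hand side in the theorem.

Finally, the KKT price $c^\star:=\col(\nabla J(u^\star),0)+A^\top\lambda^\star$ satisfies $\ip{c^\star}{x-x^\star}\ge0$ on $X$. Together with \eqref{eq:S}, this yields
\[
\Gamma\ge\ip{c-c^\star}{x-x^\star}\ge\mu\norm{\tilde u}^2+\kappa\norm r^2+\omega^\top D\omega
+\frac d{dt}\bigl(S+\tfrac12\norm{\lambda-\lambda^\star}^2\bigr).
\]
Averaging over $[0,T]$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A sampled Frank--Wolfe update perturbs a passive loop of finite gain at a rate set by the phase margin. A margin of $\pi\beta/2$ gives the exponent $\beta$, zero margin gives a logarithmic rate, and both are optimal among dimension-free bounds. The same argument determines the dimension-free rate of generalized fictitious play and gives a projection-free frequency controller with a delay-uniform error bound. The lower bounds use a static lossless plant, and we do not claim that the exponent in Theorem~\ref{thm:power} is optimal for swing dynamics.

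\end{document}
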